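# Dual ISOPE at Active Constraints: Failure of the Conditioning Constraint and a Convergent Volume-Based Algorithm

Claude

*Autonomous unpublished manuscript*

Dual algorithms for optimizing control identify the plant from the last $n+1$ set-points and make no separate experiments. Their behaviour at active constraints is analyzed. For two inputs and every conditioning bound $a>1+\sqrt2$, the dual ISOPE algorithm is shown not to be locally convergent at an isolated stationary point lying on a straight edge and having a positive multiplier. A dual algorithm that rewards the volume spanned by the set-points is then proposed. It is analyzed in any dimension, for a compact convex constraint set, a smooth model error, a weakly convex performance function that is Lipschitz in the outputs, and a sufficiently large penalty. For a constant plant and exact measurements, all its accumulation points are stationary. If the performance function is strongly convex, the loss decreases geometrically to a level proportional to the bounds on measurement error and plant drift. This dependence on the two bounds is of optimal order.

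**Keywords:** optimizing control, dual control, modifier adaptation, active constraints, derivative-free optimization

## 1. Introduction

This paper asks whether a dual optimizing controller can be guaranteed to find, and then follow, an optimum lying on the boundary of the operating region.

The Integrated System Optimization and Parameter Estimation (ISOPE) method (Roberts, 1979) and its successor, modifier adaptation, correct an inexact model by means of plant derivatives. Measuring these by finite differences costs $n$ additional transients per iteration. The dual algorithm of Brdyś and Tatjewski (1994) avoids this cost by interpolating the last $n+1$ measurements. A bound on a condition number keeps the interpolation reliable. The idea was taken up by Gao and Engell (2005). Marchetti *et al.* (2010) replaced the condition number by a bound on the gradient error, see also (Marchetti and Bonvin, 2025).

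Convergence theory is available when plant derivatives are given (Brdyś and Tatjewski, 2005; Bunin *et al.*, 2014). For the dual algorithm, Tadej and Tatjewski (2001) proved that the gradient tends to zero. They assumed two inputs, no constraints, exact derivatives, a linearized model and a conditioning bound above approximately $3.52$. The constrained case was the first of their open problems, and their simulations suggested that it behaves similarly. No convergence proof seems to have been published for a dual scheme with active constraints and estimated derivatives.

First, it is shown that their result does not extend to the constrained case. For two inputs and every bound $a>1+\sqrt2$, there are open sets of starts from which the set-points converge to non-stationary points of an edge (Theorem 1). The constraint of Marchetti *et al.* (2010) can produce a non-optimal cycle there (Proposition 1).

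Second, a dual algorithm is constructed that converges in every dimension and on every compact convex set with interior, under the regularity and tuning assumptions of Section 4 (Theorem 2). Each set-point solves a modified model problem of the same form, is measured once, and replaces the oldest one.

Third, for strongly convex problems the ultimate loss of the *applied* set-points is shown to be $O(\delta+\nu)$. Here $\delta$ bounds the measurement error and $\nu$ bounds the drift per iteration (Theorem 3). The constant does not depend on the shape of the constraint set. At an active constraint, such a loss is incompatible with guaranteed accuracy of the interpolated gradient (Example 3). The proof therefore cannot rely on the property that conditioning constraints were designed to secure.

Several tools come from derivative-free optimization. Error bounds in terms of Lagrange polynomials are classical (Conn *et al.*, 2009). Scheinberg and Toint (2010) observed that a poorly predicted point tends to improve the interpolation geometry. Hough and Roberts (2022) measured this geometry relative to the feasible set, and Awerbuch and Kleinberg (2008) improved bases by determinant-increasing exchanges.

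Convergent methods with one or two evaluations per iteration are also known (Powell, 2012; Chaudhry and Scheinberg, 2025; Chaudhry *et al.*, 2026). They choose which point to discard and make separate geometry steps, whereas a dual algorithm does neither. Random walks can minimize convex functions up to an error linear in bounded noise (Belloni *et al.*, 2015), and can track drifting log-concave distributions (Narayanan and Rakhlin, 2013). The guarantees below are deterministic and hold within the dual structure.

## 2. Dual-Type Algorithms

The *optimizing control problem* is

$$
\text{minimize } q(c)=Q\big(c,F_*(c)\big)\quad\text{subject to } c\in\mathcal C\subset\mathbb R^n. \tag{1}
$$

The performance index $Q$, the convex set $\mathcal C$ and a model $F$ of the plant mapping $F_*:\mathcal C\to\mathbb R^m$ are known. Applying a set-point $c_i$ yields a measurement $y_i$ of $F_*(c_i)$. A point is *stationary* if no feasible direction has a negative directional derivative of $q$. Throughout, $N=n+1$, and the last $N$ set-points are called the *window*.

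The dual ISOPE algorithm (ISOPED), with an additive model parameter, takes for $c_{i+1}$ a minimizer of

$$
f_i(c)=Q\big(c,F(c)+y_i-F(c_i)\big)-\lambda_i^Tc+\rho\|c-c_i\|^2 \tag{2}
$$

subject to

$$
c\in\mathcal C,\qquad \operatorname{cond}\,[\,c-c_i\ \cdots\ c-c_{i-n+1}\,]\le a. \tag{3}
$$

Here $\lambda_i^T=Q'_y(c_i,y_i)[F'(c_i)-G_i]$, and $G_i$ is the derivative of the affine interpolant of the measurements in the window. In the version ISOPEDL, the first term of (2) is linearized at $c_i$. A start $c_{-n},\dots,c_0\in\mathcal C$ is *admissible* if $c_0$ satisfies (3) with $i=-1$.

To formulate the new algorithm, let the window $X=(x_1,\dots,x_N)$ be affinely independent, with measurements $y(x_k)$. Let $\ell(c)=(\ell_1(c),\dots,\ell_N(c))$ be the barycentric coordinates of $c$ with respect to $X$. The corrected model is

$$
\widehat F(c)=F(c)+\sum_k\ell_k(c)\big[y(x_k)-F(x_k)\big].
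$$

Let $x_j$ be the oldest point. Replacing it by $c$ multiplies the volume of the simplex $X$ by $|\ell_j(c)|$. For parameters $L\ge0$ and $\rho,\mu>0$, put $\tau=\mu/(80N)$ and

$$
s(c)=\sum_{k\ne j}|\ell_k(c)|,\qquad 
T(c)=\frac L2\Big(\|c-x_j\|^2+\sum_{k\ne j}|\ell_k(c)|\,\|x_k-x_j\|^2\Big).
$$

Given an *anchor* $z\in\mathcal C$, the modified model problem is

$$
\begin{aligned}
&\text{minimize } J(c)=Q\big(c,\widehat F(c)\big)+\rho\|c-z\|^2+T(c)+\tau s(c)-\mu\log_2|\ell_j(c)|\\
&\text{subject to } c\in\mathcal C,\qquad \tfrac12\le|\ell_j(c)|\le2 .
\end{aligned} \tag{4}
$$

The terms $T$ and $\tau s$ charge for prediction error, and the logarithm rewards volume.

**Algorithm 1.** The ISOPEV algorithm (dual ISOPE with a volume reward):

1. Choose $\mu_0>0$, $\mu_{\min}\in[0,\mu_0]$ and affinely independent points $c_{-n},\dots,c_0\in\mathcal C$. Measure the plant at these points and denote them by $x_1,\dots,x_N$. Let $z$ be their centroid and set $\mu:=\mu_0$.
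2. Perform a *sweep*. For $j=1,\dots,N$, find a solution $x_j^+$ of (4) and record
$$\pi_j=J(x_j)-J(x_j^+)+\tfrac12\tau s(x_j^+).$$
Apply $x_j^+$ as the next set-point, measure the outputs, and replace $x_j$ by $x_j^+$ before passing to the next $j$.
3. Let $z^+$ be the centroid of the window. Call the sweep *quiet* if $\sum_j\pi_j\le\mu/320$. Call it *settled* if it is quiet and $\rho\|z^+-z\|^2\le\mu$.
4. After a quiet sweep set $z:=z^+$. After a settled sweep also set $\mu:=\max(\mu/2,\mu_{\min})$. Go to Step 2.

The outgoing point $x_j$ is always feasible in (4), so the feasible set is never empty and $\pi_j\ge0$. A similar fallback is used in persistently exciting predictive control (Marafioti *et al.*, 2014). The window stays affinely independent. If $Q$ is convex and $F$ is affine, (4) splits into two convex problems, one for each sign of $\ell_j$.

## 3. Geometry of Conditioning Sets at an Active Constraint

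In this section $n=2$, $c=(\xi,\eta)$, the plant is constant and the measurements are exact. Locally, $\mathcal C$ is the half-plane $\eta\ge0$, whose boundary is called the *edge*. Put

$$h=\tfrac12(a+a^{-1}),\qquad r=\tfrac12(a-a^{-1}).$$

Then $h^2=r^2+1$, and $a>1+\sqrt2$ is equivalent to $r>1$. For a retained pair of distinct points $P,S$, the conditioning constraint reads

$$
\|c-P\|^2+\|c-S\|^2\le2h\,\big|\det[\,c-P\ \ c-S\,]\big|.
$$

This set $\mathcal D$ consists of two discs (Tadej and Tatjewski, 2001, Corollary 1). For the pair $(\pm1,0)$ they have centres $(0,\pm h)$ and radius $r$.

Let $P$ lie on the edge and $S=P+(kH,H)$ with $H>0$. Then $P+(u,0)\in\mathcal D$ if and only if

$$
u^2+(u-kH)^2+H^2\le2hH|u|. \tag{5}
$$

Dropping the middle term gives

$$
|u|\le aH. \tag{6}
$$

The two signs of $u$ correspond to the two discs. The discriminants of the two quadratics in (5) are positive multiples of

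$$
2r^2-(h-k)^2\qquad\text{and}\qquad 2r^2-(h+k)^2. \tag{7}
$$

Call a pair *transversal* if neither disc is tangent to the edge and at least one crosses it. Call a differentiable function $f$ *$\gamma$-steep* if $0<\partial_\xi f<\gamma\,\partial_\eta f$ on a convex set containing $\mathcal D\cap\{\eta\ge0\}$.

**Lemma 1.** *For every transversal pair there are a neighbourhood of it and a number $\gamma>0$ with the following property. For each pair in the neighbourhood and each $\gamma$-steep $f$, the unique minimizer of $f$ on $\mathcal D\cap\{\eta\ge0\}$ is the leftmost point $P'$ of $\mathcal D$ on the edge. This point depends continuously on the pair.*

*Proof.* A crossing disc lies on one side of its tangent at the left crossing point, and this tangent is not horizontal. A disc that does not cross the edge has a positive distance from it. Hence there is $M>0$, uniform near the given pair, such that $\xi(P')-\xi(c)\le M\eta(c)$ for all feasible $c$. Take $\gamma\le1/M$. The mean value theorem then gives $f(c)>f(P')$ for every feasible $c\neq P'$. Continuity follows from transversality. ■

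**Theorem 1.** *For every $a>1+\sqrt2$ there is $\gamma>0$ such that the following holds. Let $n=2$ and $\rho\ge0$, and let $Q,F,F_*$ be continuously differentiable. Suppose that $\mathcal C$ coincides with the half-plane $\eta\ge0$ near an edge point $\bar c$, and that*

$$
0<|\partial_\xi q(\bar c)|<\gamma\,\partial_\eta q(\bar c). \tag{8}
$$

*Then every neighbourhood of $\bar c$ contains a non-empty open set of admissible starts from which ISOPED and ISOPEDL converge to a non-stationary point of that neighbourhood. The same is true if $G_i$ is replaced by the exact derivative.*

*Proof.* By reflection, assume $\partial_\xi q(\bar c)>0$. Suppose for the moment that all the $f_i$ are $\gamma$-steep and that the last two set-points lie on the edge. After a translation and a dilation these points are $(\pm1,0)$. Let $W$ be the newer one. Consider the next three steps.

*Step 1.* Only the upper disc is feasible. The minimizer $S$ satisfies $S=(0,h)-r\nabla f_i(S)/\|\nabla f_i(S)\|$. It therefore lies within $r\gamma$ of $S_0=(0,1/a)$.

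*Step 2.* The pair $(W,S_0)$ has $|k|=a=h+r$. By (7), one disc crosses the edge and the other misses it. By (5), the chord joins $(0,0)$ to $(r/a)W$. Its left end $P_0$ is $(0,0)$ or $(-r/a,0)$. By Lemma 1, for small $\gamma$ the next set-point $P$ lies on the edge, as close to $P_0$ as desired.

*Step 3.* The pair $(P_0,S_0)$ has $k=0$ or $k=r$. If $k=0$, both numbers in (7) equal $r^2-1>0$. If $k=r$, they equal $2r^2-a^{-2}>0$ and $2r^2-a^2<0$. The pair is thus transversal. For small $\gamma$, the next set-point $P'$ also lies on the edge.

Only four reference pairs occur, so one $\gamma=\gamma(a)$ serves all cases. Decrease it so that $\eta(S)\le4/(3a)$. Then (6) gives $\|P'-P\|\le4/3$. After three steps the last two set-points are again on the edge, and their distance has been multiplied by at most $2/3$. All discs used in such a cycle lie within a fixed multiple of that distance from the initial pair. Summing over the cycles shows that the set-points converge.

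Steps 2 and 3 use only the closeness of the retained pair to $(W,S_0)$. The conclusion therefore holds for every admissible start sufficiently close to

$$\bar c+d(-1,0),\qquad \bar c+d(1,0),\qquad \bar c+d(0,1/a),$$

and all subsequent discs lie within $O(d)$ of $\bar c$. Raising all three points slightly, and the last one slightly more, makes every constraint strict. These starts thus contain an open set.

It remains to justify steepness. Let $U$ be a small half-disc centred at $\bar c$. Consider windows in $U$ whose condition number is at most $a$. For these, $\|G_i-F_*'(\bar c)\|$ is at most a constant times $a$ times the oscillation of $F_*'$ on $U$. By (2), $\nabla f_i$ then tends to $\nabla q(\bar c)$ uniformly on $U$ as $U$ shrinks. This also holds for the linearized version and for exact derivatives.

Fix $U$ so small that $q$ and all such $f_i$ satisfy the steepness inequalities on its closure, and then take $d$ small. By induction the whole run stays in $U$. At its limit $\partial_\xi q>0$, so the limit is not stationary. ■

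Suppose an optimum on a straight edge is an isolated stationary point and has a positive multiplier. Then every other edge point near it satisfies (8). Hence ISOPED is not locally convergent at such an optimum, for any $\rho$ and any $a>1+\sqrt2$. The collapse resembles the one found by McKinnon (1998) for the Nelder–Mead method.

The constraint of Marchetti *et al.* (2010) excludes collapse. For $n=2$ it has the form

$$
LR+\delta/l\le E, \tag{9}
$$

where $R$ is the circumradius and $l$ the least altitude of the new window. The constants $L,\delta,E>0$ represent curvature, noise and the permitted gradient error. This constraint can fail in a different way.

**Proposition 1.** *Let $E^2\ge8L\delta/3$, $\mathcal C=\{\eta\ge0\}$, and $q=\eta+\epsilon\xi$ with $0<|\epsilon|<L\delta/(3E^2)$. Suppose that each set-point minimizes $q$ on $\mathcal C$ subject to (9). Then some window satisfying (9) generates a sequence of period three.*

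*Proof.* The least altitude equals $2R$ times the product of the sines of the two smallest angles. Hence $l\le3R/2$, with equality only for equilateral triangles. Let $l_0$ be the smaller root of $2Ll/3+\delta/l=E$. Then $l_0\ge\delta/E$, and (9) implies $l\ge l_0$, with equality only for an equilateral triangle.

Start from the equilateral triangle of altitude $l_0$ with its base on the edge, and drop any vertex. Since $l\ge l_0$, both angles of the new triangle at the retained side are at least $60^\circ$. The new point thus lies in the wedge vertically opposite to the triangle at the dropped vertex, or in the mirror image of this wedge in the retained side.

If the apex is dropped, the mirror wedge is infeasible. The apex is the unique minimizer of $q$ on its own wedge, because $|\epsilon|<1/8$.

If a base vertex is dropped, its wedge meets $\mathcal C$ only along the edge. There $l\le l_0$, so only the dropped vertex is feasible. Feasible points of the mirror wedge have $\eta\ge l_0\ge\delta/E$. Since $R\le E/L$, their horizontal distance from the dropped vertex is at most $3E/L$. They therefore have a larger value of $q$.

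In each case the dropped vertex is chosen again. ■

The slope allowed in Proposition 1 does not tend to zero when $\delta\to0$ with $E$ proportional to $\sqrt{L\delta}$.

## 4. Convergence Analysis

The plant may now vary with time. Its mapping at iteration $i$ is $F_*^i$, and $q_i(c)=Q(c,F_*^i(c))$. The following is assumed, with some norm $|\cdot|$ on $\mathbb R^m$.

**(A1)** $\mathcal C$ is compact and convex with non-empty interior. The functions $Q$ and $F$ are continuous, and $|Q(c,y)-Q(c,y')|\le|y-y'|$.

**(A2)** Each model error $F_*^i-F$ has an $L$-Lipschitz derivative on $\mathcal C$.

**(A3)** $\rho\ge2000NL$, and each $q_i+\frac\rho2\|\cdot\|^2$ is convex on $\mathcal C$.

**(A4)** $|y_i-F_*^i(c_i)|\le\delta$ and $\sup_{\mathcal C}|F_*^{i+1}-F_*^i|\le\nu$ for all $i$, and $\mu_{\min}\ge2560N(\delta+N\nu)$.

The Lipschitz constant in (A1) is normalized by scaling the output norm. Any $q$ with a Lipschitz gradient is covered by taking $Q(c,y)=y$, $F=0$ and $\rho$ large enough.

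Sweep $t=0,1,\dots$ starts from the window $c_{tN-n},\dots,c_{tN}$. Quantities attached to this sweep refer to $q=q_{tN}$. Define

$$
p(z)=\arg\min_{c\in\mathcal C}\big\{q(c)+\rho\|c-z\|^2\big\},\qquad \chi(z)=2\rho\|z-p(z)\|.
$$

The minimized function is $\rho$-strongly convex, and it follows that $p$ is $2$-Lipschitz. The function $\chi$ vanishes exactly at stationary points. It is the usual stationarity measure for weakly convex problems (Davis and Drusvyatskiy, 2019).

Let $w=q-\min_{\mathcal C}q$ be the *loss*. Let $H(X)=\log_2(V/\operatorname{vol}X)\ge0$, where $V$ is the largest volume of a simplex in $\mathcal C$. The *energy* is

$$
\mathcal E(X,z)=\sum_{j=1}^N\big[w(x_j)+\rho\|x_j-z\|^2\big]+\mu H(X)\ \ge0 .
$$

Its value at the start of sweep $t$ is denoted by $\mathcal E_t$. Tadej and Tatjewski (2001) also used an energy made of performance and squared distances. The present one is symmetric in the window and includes its volume.

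The main step is to show that a quiet sweep certifies both a small proximal gap and good geometry. For the current anchor, this gap is

$$
b(c)=w(c)+\rho\|c-z\|^2-e(z),\qquad e(z)=\min_{\mathcal C}\big\{w+\rho\|\cdot-z\|^2\big\}.
$$

**Proposition 2.** *Assume (A1)–(A4). In a quiet sweep, $b(x_j)\le15\mu$ and $b(x_j^+)\le17\mu$ for all $j$. The barycentric coordinates with respect to the window at the start of that sweep satisfy*

$$
\|\ell(v)\|_1\le14N\big(1+b(v)/\mu\big)\qquad\text{for all }v\in\mathcal C. \tag{10}
$$

*Proof.* See the Appendix. ■

In the next two theorems, $\Gamma$ denotes an absolute constant.

**Theorem 2.** *Assume (A1)–(A4). For every affinely independent start in $\mathcal C$, Algorithm 1 has the following properties.*

1. *Let $\varepsilon>0$ and $64\sqrt{\rho\mu_{\min}}\le\varepsilon\le64\sqrt{\rho\mu_0}$. Among the first $\Gamma\rho(\mathcal E_0+\mu_0)/\varepsilon^2$ sweeps there is one whose $N$ set-points all satisfy $\chi\le\varepsilon$.*
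2. *If $\delta=\nu=\mu_{\min}=0$, then $\lim_{i\to\infty}\chi(c_i)=0$. Thus every accumulation point of the applied set-points is stationary for (1).*

*Proof.* See the Appendix. ■

**Theorem 3.** *In addition to (A1)–(A4), let each $q_i$ be convex, with a minimizer $\hat c_i$ on $\mathcal C$ such that*

$$q_i(c)-q_i(\hat c_i)\ge\tfrac\sigma2\|c-\hat c_i\|^2\qquad(c\in\mathcal C)$$

*for some fixed $\sigma>0$. Put $K=1+\rho/\sigma+\log_2N$. Then there is $t_0\le640\,\mathcal E_0/\mu_0$ such that, for all $t>t_0$,*

$$
\frac1N\sum_{i=tN-n}^{tN}\big[q_i(c_i)-q_i(\hat c_i)\big]\le\Gamma K\Big(\mu_{\min}+\mu_0\,2^{-(t-t_0)/(\Gamma NK)}\Big). \tag{11}
$$

*Proof.* See the Appendix. ■

The algorithm does not use $\sigma$. If $\delta=\nu=\mu_{\min}=0$, it converges linearly. In general, the least $\mu_{\min}$ permitted by (A4) gives an ultimate mean loss of $O(NK(\delta+N\nu))$. Every applied set-point enters (11), so the bound includes the whole cost of identification.

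Since $Q$ need not be differentiable, an uncertain output constraint $G(c,y)\le0$ can be handled by an exact penalty. For a cost $Q^0$, write $q^0(c)=Q^0(c,F_*(c))$ and $g(c)=G(c,F_*(c))$.

**Corollary 1.** *Let $\nu=0$, $\mu_{\min}>0$ and $M>0$, and let the assumptions of Theorem 3 hold for $Q=Q^0+M\max(0,G+\Delta)$. Here $\Delta=2W/M$ and $W=2\Gamma NK\mu_{\min}$. Suppose that the problem $\min\{q^0(c):c\in\mathcal C,\ g(c)+\Delta\le0\}$ has a Lagrangian saddle point with multiplier $\lambda\le M/2$. Then, for all large $i$,*

$$g(c_i)\le0,\qquad q^0(c_i)\le\min\{q^0(c):c\in\mathcal C,\ g(c)\le0\}+2W.$$

*Proof.* Let $\vartheta$ be the optimal value of the tightened problem. Then $q^0+\lambda(g+\Delta)\ge\vartheta$ on $\mathcal C$. It follows that $q\ge\vartheta+\frac M2\max(0,g+\Delta)$ and $\min q=\vartheta$. By (11), eventually $q(c_i)\le\vartheta+W$. This gives $g(c_i)\le0$ and $q^0(c_i)\le\vartheta+W$. Finally, $\vartheta\le q^0(c)+\lambda\Delta\le q^0(c)+W$ whenever $g(c)\le0$. ■

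## 5. Examples

**Example 1.** Let $Q(c,y)=y$, $F=0$, $F_*=\xi^2+(\eta+1)^2$ and $\mathcal C=[-1,1]\times[0,1]$. The optimum is the origin. For any $\rho$ and any $a>1+\sqrt2$, ISOPED can stop arbitrarily close to each point $(\xi,0)$ with $0<|\xi|<\min(\gamma,1)$. ISOPEV, with exact measurements, $L=2$, $\rho$ as in (A3) and $\mu_{\min}=0$, converges linearly to the origin from every non-degenerate triangle in $\mathcal C$.

**Example 2.** The order $\delta+\nu$ cannot be improved by any deterministic algorithm. Let $\mathcal C=[-1,1]$, $Q=c^2+y$, $F=0$ and

$$F_*^\pm(c)=\pm\epsilon\sin(c/\sqrt\epsilon),\qquad0<\epsilon\le1.$$

Both plants have $L=\sigma=1$. Evaluation at $\mp\sqrt\epsilon/2$ gives $\min q^\pm\le-\epsilon/5$, whereas $q^++q^-\ge0$. At every set-point the two losses therefore sum to at least $2\epsilon/5$.

For $\epsilon=\delta$, both plants may return $y_i=0$ at all times. One of them then has an upper limiting mean loss of at least $\delta/5$. For $\epsilon=\nu/2$, the plant may be the worse of the two at each iteration, and the loss is at least $\nu/10$.

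**Example 3.** Let $Q(c,y)=y$, and let $q$ be convex and differentiable with $g=\nabla q(\hat c)\ne0$ at its constrained minimizer $\hat c$. If all points of a window have loss at most $W$, then $0\le g^T(x_j-\hat c)\le W$. The measurement errors $\pm\delta\,g^T(x_j-\hat c)/W$ are thus admissible, and they shift the interpolated gradient by $\pm\delta g/W$.

Consequently, a window that guarantees a gradient error of at most $E$ contains a point with loss at least $\delta\|g\|/E$. Requiring $E=O(\sqrt\delta)$ forces a loss of order at least $\sqrt\delta$. A loss of order $\delta$ is possible only if the worst-case gradient error does not tend to zero with $\delta$.

## 6. Conclusions

The convergence of dual ISOPE does not carry over to active constraints. It fails with two inputs, for every conditioning bound covered by the theorems of Tadej and Tatjewski (2001). The dual principle can nevertheless be kept. Under (A1)–(A4), a volume reward gives global convergence to stationarity in any dimension when the data are exact. For strongly convex problems it gives a tracking loss of optimal order in measurement error and drift.

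The numerical constants are conservative, and the algorithm has not been tested in simulation. It requires bounds on curvature, noise and drift, and a global solution of (4). The dependence on $n$ is not claimed to be optimal, and no worst-case saving over finite differences is asserted. Input constraints hold at every iteration, but uncertain output constraints are guaranteed only after a transient.

## Appendix

Assume (A1)–(A4), fix a sweep $t$, and put $\bar\delta=\delta+N\nu$. Every measurement used in the sweep was taken within $n$ iterations of time $tN$. It therefore measures $F_*^{tN}$ with error at most $\bar\delta$. By (A4),

$$
2\bar\delta\le\frac{\mu}{1280N}\le\frac\tau2 . \tag{12}
$$

Write $p=p(z)$. The function $b$ is $\rho$-strongly convex with minimum $b(p)=0$, so

$$
b(c)\ge\tfrac\rho2\|c-p\|^2\qquad(c\in\mathcal C). \tag{13}
$$

Replacing $x_j$ by $c$ lowers the energy by

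$$
d(c)=b(x_j)-b(c)+\mu\log_2|\ell_j(c)| .
$$

All constants implied by $O(\cdot)$ below are absolute.

**Lemma 2.** *At step $j$, for every $c$ feasible in (4),*

$$
d(x_j^+)\ge\pi_j-2\bar\delta,\qquad d(c)\le\pi_j+2T(c)+\tfrac32\tau s(c)+2\bar\delta .
$$

*Proof.* Affine interpolation reproduces the first-order Taylor polynomial of $F_*^{tN}-F$ at $x_j$. By (A2), the remainder at a point $x$ has norm at most $\frac L2\|x-x_j\|^2$. Barycentric coordinates sum to one, so $|\ell_j(c)-1|\le s(c)$ and $\|\ell(c)\|_1\le1+2s(c)$. With (A1), this gives

$$
\big|Q(c,\widehat F(c))-q(c)\big|\le T(c)+\bar\delta\big(1+2s(c)\big).
$$

Applying this bound at $c$ and at $x_j$ yields

$$
\big|J(x_j)-J(c)+T(c)+\tau s(c)-d(c)\big|\le T(c)+2\bar\delta s(c)+2\bar\delta .
$$

Both claims follow from (12) and from $J(x_j)-J(c)\le J(x_j)-J(x_j^+)\le\pi_j$. ■

The algorithm cannot choose which point to discard, and the coordinates change during a sweep. The next lemma shows that a suitable point nevertheless comes up for replacement.

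**Lemma 3.** *Consider a quiet sweep and a point $v\in\mathbb R^n$. Let $\Lambda=\|\ell(v)\|_1$ at the start of the sweep. Just before some step $j$, the current coordinates satisfy*

$$
|\ell_j(v)|\ge\frac\Lambda{2N},\qquad\|\ell(v)\|_1\le4N|\ell_j(v)| .
$$

*Proof.* Let $s_j=s(x_j^+)$. Since $\pi_j\ge\tau s_j/2$, quietness gives $\sum_js_j\le N/2$.

Just before step $j$, put $\alpha_j=\ell_j(v)$ and $\omega=\ell(x_j^+)$. The step changes the $j$-th coordinate of $v$ to $\alpha_j/\omega_j$. It subtracts $\omega_k\alpha_j/\omega_j$ from each other coordinate $k$. Since $|\omega_j|\ge1/2$ and $|\omega_j-1|\le s_j$, the $j$-th coordinate changes by at most $2s_j|\alpha_j|$. The other coordinates change by at most $2s_j|\alpha_j|$ in total.

Comparing each initial coordinate with its value just before its own step gives

$$
\Lambda\le\sum_j|\alpha_j|+\sum_j2s_j|\alpha_j|\le2N\max_j|\alpha_j| .
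$$

Let $j$ be the first index with $|\alpha_j|\ge\Lambda/(2N)$. Just before that step,

$$
\|\ell(v)\|_1\le\Lambda+\sum_{k<j}4s_k\frac{\Lambda}{2N}\le2\Lambda\le4N|\alpha_j| .\qquad\blacksquare
$$

**Proof of Proposition 2.** In a quiet sweep, Lemma 2, (12) and $N\ge2$ give

$$
d(c)\le2T(c)+\frac{\mu\,s(c)}{50N}+\frac{\mu}{250} \tag{14}
$$

at every step and for every feasible $c$. Also, $d(x_j^+)\ge-2\bar\delta$ and $|\ell_j(x_j^+)|\le2$ imply

$$
b(x_j^+)\le b(x_j)+2\mu . \tag{15}
$$

*Step 1: distances in the window.* Let $x$ be the outgoing point and $x'$ any other point of the current window. Their midpoint is feasible, with $\ell_j=s=1/2$ and $2T=\frac34L\|x-x'\|^2$. By strong convexity, the value of $d$ there is at least

$$\tfrac12\big(b(x)-b(x')\big)+\tfrac\rho8\|x-x'\|^2-\mu .$$

Thus (14) and (A3) imply

$$
b(x)-b(x')+\tfrac\rho5\|x-x'\|^2\le3\mu . \tag{16}
$$

Let $j<k$. Apply (16) to $(x_j,x_k)$ at step $j$ and to $(x_k,x_j^+)$ at step $k$. Together with (15), this gives

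$$
b(x_j)\le b(x_k)+3\mu,\qquad b(x_k)\le b(x_j)+5\mu,\qquad b(x_j^+)\le b(x_k)+5\mu . \tag{17}
$$

Every pair in (16) therefore satisfies $b(x')\le b(x)+5\mu$, and hence $\|x-x'\|^2\le40\mu/\rho$. Since $40L/\rho\le1/(50N)$, inequality (14) becomes

$$
d(c)\le L\|c-x_j\|^2+\frac{\mu\,s(c)}{25N}+\frac\mu{250}. \tag{18}
$$

*Step 2: a move towards an arbitrary point.* Fix $v\in\mathcal C$, take the step $j$ supplied by Lemma 3, and put $\alpha=\ell_j(v)$. Consider $c=x_j+\theta(v-x_j)$, where

$$
0<\theta\le1,\qquad\theta|\alpha|\le3,\qquad\tfrac12\le|1-\theta+\theta\alpha|\le2 . \tag{19}
$$

This point is feasible in (4), and $s(c)\le4N\theta|\alpha|\le12N$. By (13) and (A3),

$$L\|c-x_j\|^2\le\frac{4L\theta^2}{\rho}\big(b(v)+b(x_j)\big)\le\frac{\theta}{1000}\big(b(v)+b(x_j)\big).$$

Convexity gives $b(x_j)-b(c)\ge\theta\big(b(x_j)-b(v)\big)$. Substitution into (18) yields

$$
\theta\big(0.999\,b(x_j)-1.001\,b(v)\big)+\mu\log_2|1-\theta+\theta\alpha|\le\frac\mu2 . \tag{20}
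$$

*Step 3: the coordinates.* Suppose $|\alpha|>2$. By continuity there is $\theta\in(0,1)$ with $|1-\theta+\theta\alpha|=2$. This $\theta$ satisfies (19). Then (20) gives $\mu/2\le3.003\,b(v)/|\alpha|$. In all cases, therefore,

$$
|\alpha|\le\max\big(2,\ 7b(v)/\mu\big). \tag{21}
$$

Since $\Lambda\le2N|\alpha|$, this proves (10).

*Step 4: the values.* Take $v=p$. Then $b(v)=0$, and $|\alpha|\le2$ by (21). The choice $\theta=1/6$ satisfies (19), and (20) gives $b(x_j)\le10\mu$ for this index $j$. By (17), all initial points of the sweep have $b\le15\mu$. By (15), all new points have $b\le17\mu$. ■

**Lemma 4.** *Compare the energies at the starts of sweeps $t$ and $t+1$, both computed with the value of $\mu$ used in sweep $t$. If sweep $t$ is not settled, the energy falls by at least $\mu/640$. If it is settled, the energy rises by at most $\mu/640$. The same holds for $\mathcal E-\inf\mathcal E$, where the infimum is over all windows and anchors in $\mathcal C$.*

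*Proof.* By Lemma 2, the $N$ replacements lower the energy by at least $\sum_j\pi_j-2N\bar\delta$. After a quiet sweep, moving the anchor to the centroid lowers it by a further $N\rho\|z^+-z\|^2$. The total decrease is thus always at least $-2N\bar\delta$. It is at least $\mu/320-2N\bar\delta$ if the sweep is not settled.

Passing from $q_{tN}$ to $q_{(t+1)N}$ changes $q$ uniformly by at most $N\nu\le\bar\delta$. This changes each of $\mathcal E$ and $\mathcal E-\inf\mathcal E$ by at most $2N\bar\delta$. Finally, $4N\bar\delta\le\mu/640$ by (12). ■

**Proof of Theorem 2.** Proposition 2 and (13) place all new points of a quiet sweep, and hence $z^+$, within $6\sqrt{\mu/\rho}$ of $p$. In a settled sweep it follows that

$$
\|z-p\|\le7\sqrt{\mu/\rho}. \tag{22}
$$

Since $p(\cdot)$ is $2$-Lipschitz, each new point $x$ of a settled sweep satisfies

$$
\chi(x)\le2\rho\big(\|x-p\|+2\|x-z\|\big)\le64\sqrt{\rho\mu}.
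$$

*Part 1.* Put $\mu_\varepsilon=\varepsilon^2/(4096\rho)\in[\mu_{\min},\mu_0]$. It suffices to count the sweeps preceding the first settled sweep with $\mu\le\mu_\varepsilon$. All of them have $\mu\ge\mu_\varepsilon/2$.

The settled ones have parameters $\mu_0,\mu_0/2,\dots$, each greater than $\mu_\varepsilon$. Their number is at most $2\mu_0/\mu_\varepsilon$, and together they raise the energy by at most $\mu_0/320$. Reducing $\mu$ does not raise the energy, because $H\ge0$. By Lemma 4 and $\mathcal E\ge0$, the other sweeps number at most $1280(\mathcal E_0+\mu_0/320)/\mu_\varepsilon$. This proves Part 1.

*Part 2.* Now no replacement, anchor move or reduction of $\mu$ raises the energy. By Lemma 4 there are infinitely many settled sweeps, so $\mu\to0$.

Let $z_k$ be the anchor during the $k$-th quiet sweep. The anchor moves lower the energy by $N\rho\|z_{k+1}-z_k\|^2$, so $z_{k+1}-z_k\to0$. By the first sentence of this proof, $z_{k+1}-p(z_k)\to0$. Hence $z_k-p(z_k)\to0$.

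For windows $X$ and $Y=(v_1,\dots,v_N)$, the ratio $\operatorname{vol}Y/\operatorname{vol}X$ equals $|\det[\ell(v_1)\ \cdots\ \ell(v_N)]|$, with coordinates taken in $X$. Hadamard's inequality gives

$$
H(X)-H(Y)\le\sum_{j}\log_2\|\ell(v_j)\|_1 . \tag{23}
$$

Take $Y$ of maximal volume. The function $b$ is bounded on $\mathcal C$, uniformly in $z\in\mathcal C$. Hence (10) and (23) show that $\mu H(X)\to0$ along the starts of quiet sweeps. By Proposition 2, the energy at the start of the $k$-th quiet sweep is therefore $Ne(z_k)+o(1)$.

Let $c_i$ be any set-point applied after that sweep and not later than the end of the next quiet sweep. The anchor is then $z_{k+1}$. By (13) and the monotonicity of the energy,

$$
Ne(z_{k+1})+\tfrac\rho2\|c_i-p(z_{k+1})\|^2\le Ne(z_k)+o(1).
$$

The function $e$ is Lipschitz on $\mathcal C$, so $c_i-p(z_{k+1})\to0$. Thus $c_i-z_{k+1}\to0$. Since $\chi$ is Lipschitz and $\chi(z_{k+1})\to0$, it follows that $\chi(c_i)\to0$. ■

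**Proof of Theorem 3.** Put $\kappa=1+\rho/\sigma$, and let $\hat c$ be the minimizer of the current $q$. Write

$$
\mathcal E=\mathcal A+\mu H,\qquad\mathcal G=(\mathcal E-\inf\mathcal E)/\mu\ \ge0,
$$

where $\mathcal A\ge0$ is the sum in the definition of the energy.

*Step 1: $\mathcal G$ controls the loss.* Contract the window and the anchor towards $\hat c$ by the factor $1/2$. By convexity, $\mathcal A$ falls to at most half of its value, while $H$ rises by $n$. Hence

$$
\mathcal A\le2\mu(\mathcal G+n). \tag{24}
$$

Now replace $\mu$ by some $\mu'\in[\mu/2,\mu]$. The quantity $\mathcal A/\mu+H$ rises by at most $\mathcal A/\mu$, and its infimum does not fall. By (24), the new value of $\mathcal G$ is at most

$$
3\mathcal G+2n. \tag{25}
$$

*Step 2: $\mathcal G=O(NK)$ at the start of a settled sweep.* Quadratic growth, convexity and the optimality of $p$ give

$$
\tfrac\sigma2\|p-\hat c\|^2\le w(p)\le2\rho(z-p)^T(p-\hat c).
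$$

With (22), this yields $w(p)=O(\kappa\mu)$ and $\rho\|z-\hat c\|^2=O(\kappa^2\mu)$. Thus $e(z)=O(\kappa\mu)$, and Proposition 2 gives $\mathcal A=O(N\kappa\mu)$.

For every $v\in\mathcal C$,

$$
b(v)\le w(v)+2\rho\|v-\hat c\|^2+2\rho\|z-\hat c\|^2\le4\kappa\,w(v)+O(\kappa^2\mu).
$$

By (10) and the inequality $1+u\le2^{u+1}$ for $u\ge0$,

$$
\log_2\|\ell(v)\|_1\le w(v)/\mu+\log_2(N\kappa^2)+O(1).
$$

For any window $Y=(v_1,\dots,v_N)$ and any anchor $z'$, inequality (23) now implies

$$
\mathcal E(Y,z')\ge\sum_jw(v_j)+\mu H(Y)\ge\mu H(X)-O(NK\mu).
$$

Since $\mathcal E(X,z)=\mathcal A+\mu H(X)$, the claim follows.

*Step 3: conclusion.* Let $t_0$ be the index of the first settled sweep. Lemma 4 gives $t_0\le640\,\mathcal E_0/\mu_0$.

By Step 2, Lemma 4 and (25), $\mathcal G=O(NK)$ immediately after every settled sweep. Every other sweep leaves $\mu$ unchanged and lowers $\mathcal G$ by at least $1/640$. Therefore $\mathcal G=O(NK)$ at the start of every sweep $t>t_0$, and consecutive settled sweeps are $O(NK)$ sweeps apart. For a sufficiently large absolute constant $\Gamma$, the parameter of sweep $t>t_0$ thus satisfies

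$$
\mu\le\mu_{\min}+\mu_0\,2^{-(t-t_0)/(\Gamma NK)} .
$$

By (24), the mean loss of the window with respect to $q_{tN}$ is $O(K\mu)$. Evaluating each loss at the time when its set-point was applied changes it by at most $2n\nu\le\mu$. After enlarging $\Gamma$ if necessary, this proves (11). ■
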